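# The Limits of Efficient Boosting: Margin Distributions of Small Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting algorithm should return a vote of few base hypotheses with large margins. The known lower bounds on the size of the vote use samples on which no small vote is good. They leave open how well an efficient algorithm can do when a small optimal vote exists.

We answer this question for the whole margin distribution. It is NP-hard to distinguish two cases. In the first, $T^{\varepsilon}$ hypotheses give every example the maximum margin $\rho^*$. In the second, no vote of $T$ hypotheses is noticeably better, for any convex loss, than $T$ independent voters with edge $\rho^*$. Unless P = NP, no polynomial-time algorithm improves the leading constant in the bound $2(1-\rho^{*2})\ln N/\nu^2$ of Rätsch and Warmuth, even when $\nu^{-\varepsilon}$ hypotheses attain $\rho^*$. Unless NP = RP, random sampling is asymptotically optimal for soft margins. These results rest on a new PCP theorem, proved here in full. Its constraint graph has constant degree, yet it is sound against lists of labels whose length is an arbitrary fixed power of the number of vertices.

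## 1. Introduction

Boosting builds a weighted vote one base hypothesis at a time. The number of hypotheses determines the cost of a prediction, and the margins of the training examples enter the generalization bounds (Schapire et al., 1998). One therefore wants a small vote with large margins.

Let $\rho^*$ be the largest minimum margin achievable on $N$ examples. Rätsch and Warmuth (2005) proved that AdaBoost$^*_\nu$ reaches margin $\rho^*-\nu$ with $2\ln N/\nu^2$ hypotheses. For small $\nu$, their refined analysis gives

$$(1+o(1))\,\frac{2(1-\rho^{*2})\ln N}{\nu^2}. \tag{1}$$

Later work aimed at smaller votes (Warmuth et al., 2006) and at criteria that depend on more than the smallest margin (Reyzin and Schapire, 2006; Warmuth et al., 2007). Grønlund et al. (2019) obtained size $O(\ln(N\nu^2)/\nu^2)$ and, extending Klein and Young (1999), proved a matching lower bound.

These lower bounds concern samples that have no good small vote. Suppose instead that a very small vote attains $\rho^*$. One might hope that a better booster, or a pruning method, would come close to its size. Failing that, one might hope to improve (1) by a constant factor, or to improve the margins of most examples.

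We show that none of this is possible in the worst case. The benchmark is the simplest method available: solve the margin linear program and draw $T$ hypotheses independently from its solution. No efficient algorithm can guarantee a substantially better margin distribution, even if $T^\varepsilon$ hypotheses suffice for an optimal one. One construction covers all convex losses at once. The algorithm may read the entire table of base hypotheses, so the obstacle is not the weak learner.

The closest earlier results we know are the following. Finding a smallest consistent vote is NP-hard (Nock, 2002). Sparse solutions of linear systems are hard to approximate within almost polynomial factors, under quasi-polynomial assumptions (Amaldi and Kann, 1998; Foster et al., 2015). Lin et al. (2026) prove a condition-number barrier for sparse least squares under a small-set expansion hypothesis. The model for a sharp result is the optimality of greedy set cover (Feige, 1998; Dinur and Steurer, 2014), and our last step adapts Feige's partition systems.

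The usual reduction from label cover does not reach our regime. It reads a vote as a list of labels at each vertex and decodes by picking a random label from each list. This gives nothing once the lists are longer than the degree of the graph. Our lists are far longer than the *number of vertices*. Lists of constant length were studied by Barto and Kozik (2022) and Guruswami et al. (2024). Guruswami and Ren (2026) and Lin and Zheng (2026) handle lists of nearly logarithmic length for parameterized set cover.

We therefore construct a new PCP by alternating two steps. One is the graph powering of Dinur (2007), which we analyze through the Min-Max theorem. The other shortens the labels by a variant of the Ligero protocol (Ames et al., 2017). It commits to data by hashing, as in Kilian (1992). Because the lists have bounded length, a lossless expander can replace the cryptographic hash function. The recursive plan follows Dinur and Reingold (2006). Our notion of soundness is a bounded-support version of no-signaling soundness (cf. Kalai et al., 2014).

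Section 2 fixes notation and Section 3 states the results. Section 4 contains the proofs, and Section 5 draws further consequences. Two standard tools are deferred to the appendices.

## 2. Preliminaries and Notation

A *sample* is a matrix $U\in\{\pm1\}^{N\times M}$. Its rows are examples $(\mathbf x,y)$, its columns are base hypotheses $h$, and its entries are $y\,h(\mathbf x)$. Every sign matrix arises in this way from decision stumps on Boolean features.

A *vote* is a probability vector $\alpha$ on the columns, and its *size* is the number of nonzero weights. It is *plain* if these weights are equal. The entries of $U\alpha$ are the margins of the examples, and the smallest is the margin of the vote.

For a random variable $X$ with quantile function $Q$, define

$$\operatorname{sm}_\delta(X)=\frac1\delta\int_0^\delta Q(x)\,dx=\max_\theta\Big\{\theta-\frac1\delta\,\mathbb E(\theta-X)_+\Big\}. \tag{2}$$

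When $X$ is the margin of a random example, this is the *soft margin* at level $\delta$: the mean margin of the worst $\delta$ fraction of the examples.

| Symbol | Description |
|---|---|
| $N,\ M$ | numbers of examples and base hypotheses |
| $T$ | permitted size of a vote |
| $\rho^*,\ \nu$ | maximum margin and precision |
| $\gamma$ | a fixed rational number in $(-1,1)$ |
| $B_T$ | average of $T$ independent signs, each of mean $\gamma$ |
| $D_T(\delta)$ | $\gamma-\operatorname{sm}_\delta(B_T)$ |
| $n$ | length of the Boolean formula given to a reduction |

Moderate deviations for the binomial distribution (Dembo and Zeitouni, 1998, Section 3.7) give

$$D_T(\delta)\ge(1-o(1))\sqrt{\frac{2(1-\gamma^2)\ln(1/\delta)}{T}}\qquad\text{if }\delta\to0\text{ and }\ln(1/\delta)=o(T). \tag{3}$$

Our benchmark is the classical sampling argument (cf. Lipton and Young, 1994).

**Lemma 1** *Suppose $\rho^*\ge\gamma$. Average $T$ independent draws from a maximum margin vote. For every non-increasing loss $L$, the expected average loss is at most $\mathbb E L(B_T)$. The expected soft margin at level $\delta$ is at least $\gamma-D_T(\delta)$.*

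**Proof** The margin of each example is an average of $T$ independent signs of mean at least $\gamma$, so it stochastically dominates $B_T$. For the second claim, take $L(x)=(\theta-x)_+$, where $\theta$ attains the maximum in (2) for $B_T$. ∎

## 3. Main Results

Throughout, $\varepsilon\in(0,1/10)$ and the integer $C\ge1$ are fixed, and $n$ is sufficiently large. Running times may depend on the fixed parameters. The exponent $a_0$ is an **absolute** constant. Thus $n^{a_0}$ is an arbitrarily small power of $n^C$ when $C$ is large.

**Theorem 2** *A deterministic polynomial-time reduction maps a formula to a description of an efficiently samplable distribution $\mathcal D$ on rows in $\{\pm1\}^M$. Every column has mean $\gamma$, and the following hold.*

1. *If the formula is satisfiable, a plain vote of size at most $n^{a_0}$ has margin exactly $\gamma$ on every row.*
2. *Otherwise, let $X$ be the margin on a random row of any vote of size at most $T\le n^C$. Then*
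$$\mathbb E L(X)\ \ge\ \mathbb E L\big(\gamma+(1-\varepsilon)(B_T-\gamma)\big)\quad\text{for every convex }L.$$

The next two theorems concern explicitly listed samples.

**Theorem 3** *Let $N=n^C$ and $1\le T\le N$. A randomized polynomial-time reduction maps a formula to a sample of $N$ examples with the following properties.*

1. *If the formula is satisfiable, then $\rho^*=\gamma$, and a plain vote of size at most $n^{a_0}$ attains it.*
2. *Otherwise, with probability at least $2/3$, every vote of size at most $T$ has soft margin at most $\gamma-(1-\varepsilon)D_T(\delta)$ at every level $\delta\in[T\ln^2N/N,\ 1/2]$.*

Hence Lemma 1 is asymptotically optimal at all these levels unless NP = RP.

Theorem 3 also covers very fine precision. Fix $b\in(0,1/2)$ and let $\nu=N^{-b}$. Apply (3) at the lowest level $\delta$. Unless NP = RP, no efficient algorithm always reaches margin $\rho^*-\nu$ with $(1-3\varepsilon)\,2(1-\gamma^2)\ln(N\nu^2)/\nu^2$ hypotheses, even when $N^{\varepsilon}$ attain $\rho^*$. This matches the algorithm of Grønlund et al. (2019) up to a constant factor.

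**Theorem 4** *A deterministic polynomial-time reduction maps a formula to a sample with the following properties, where $N$ is its number of examples.*

1. *If the formula is satisfiable, then $\rho^*=\gamma$, and a plain vote of size at most $n^{a_0}$ attains it.*
2. *Otherwise, for $\sqrt n\le T\le n^C$, every vote of size at most $T$ has margin at most*
$$\gamma-(1-\varepsilon)\sqrt{2(1-\gamma^2)\ln N/T}.$$

**Corollary 5** *Unless P = NP, no polynomial-time algorithm, given $\nu$ and a sample with $\rho^*=\gamma$, always finds a vote of margin at least $\rho^*-\nu$ and size at most*
$$(1-\varepsilon)\,\frac{2(1-\rho^{*2})\ln N}{\nu^2}.$$
*This holds even under the promise that a plain vote of size at most $\nu^{-\varepsilon}$ attains $\rho^*$.*

**Proof** Apply Theorem 4 with $\varepsilon/4$ in place of $\varepsilon$, with $C\ge3a_0/\varepsilon$ and $T=n^C$. Choose a rational $\nu$ strictly between $1-\varepsilon/2$ and $1-\varepsilon/4$ times $\sqrt{2(1-\gamma^2)\ln N/T}$. The stated size is then at most $T$, and $\nu^{-\varepsilon}\ge n^{a_0}$. So the algorithm returns a vote of the required size and margin exactly when the formula is satisfiable. ∎

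All three theorems follow from the next one. In it, groups of $q$ vertices each report a value. With a satisfying assignment, the members of every group report the same value. Without one, each value can be assigned to a single member, its *owner*, so that every listed label almost always owns what it reports.

**Theorem 6 (PCP for long lists)** *Fix $q\ge2$. A deterministic polynomial-time reduction maps a formula to*

- *a set $V$ with $q|V|\le n^{a_0}$, and explicitly listed label sets $A_u$ for $u\in V$;*
- *a set $\Omega$ of patterns, whose size depends only on $q$ and $\varepsilon$, with permutations $\sigma_{\omega,1},\dots,\sigma_{\omega,q}$ of $V$ for each $\omega\in\Omega$;*
- *maps $\pi_{\omega,v,i}$ from $A_{\sigma_{\omega,i}(v)}$ to strings of $O(\log n)$ bits.*

*If the formula is satisfiable, there are labels $a_u\in A_u$ such that, for all $\omega$ and $v$, the value $\pi_{\omega,v,i}(a_{\sigma_{\omega,i}(v)})$ does not depend on $i$.*

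*Otherwise, for all lists $S_u\subseteq A_u$ with $|S_u|\le n^C$, there is a function $\operatorname{own}(\omega,v,b)\in\{1,\dots,q\}$ such that, for all $i$, $u$ and $a\in S_u$,*
$$\Pr_{\omega}\big[\operatorname{own}(\omega,v,\pi_{\omega,v,i}(a))=i\big]\ge1-\varepsilon,\qquad\text{where }v=\sigma_{\omega,i}^{-1}(u).$$

## 4. Detailed Analysis

Sections 4.1–4.4 prove Theorem 6 without using any earlier PCP theorem. Sections 4.5–4.7 derive Theorems 2–4.

### 4.1 Systems of checks

A set has *width* $W$ if it is the solution set, in at most $W$ variables over $\mathbb F_2$, of some affine equations and at most $W$ product equations $x_ix_j=x_l$. Such a set is stored by its equations and may be empty. Gaussian elimination leaves at most $W+1$ affine equations.

A *system* of width $W$ consists of *sites* $u$, label sets $A_u$ of width $W$, and a nonempty list of *checks*. A check has two *ends* $(u,\pi)$ and $(u',\pi')$. Here $\pi,\pi'$ are linear maps into a common space of dimension at most $W$. Labels $a,a'$ pass the check if $\pi a=\pi'a'$. The *size* of a system is its number of checks. It is *satisfiable* if some labeling passes them all.

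For nonnegative measures with total masses $|\mu|$ and $|\mu'|$, put

$$\operatorname{agr}(\mu,\mu')=\sum_b\min\{\mu(b),\mu'(b)\}=\tfrac12\big(|\mu|+|\mu'|-\|\mu-\mu'\|_1\big).$$

This is monotone and 1-Lipschitz in each argument. We write $\pi\mu$ for the image of $\mu$ under $\pi$.

An *$\ell$-strategy* gives each site a measure $\mu_u$ on $A_u$, with mass at most one and at most $\ell$ atoms. Its *value* is the average of $\operatorname{agr}(\pi\mu_u,\pi'\mu_{u'})$ over the checks. A system is *$(\ell,\eta)$-sound* if every $\ell$-strategy has value at most $1-\eta$.

Set $\eta_0=1/200$. Appendix A derives the following lemma from the expanders of Guruswami et al. (2009).

**Lemma 7** *Given $m,\ell\ge2$, one can list in time $\operatorname{poly}(m,\log\ell)$ binary matrices $H_p$ with $m$ columns and $O(\log\ell+\log m)$ rows, such that the following hold for uniform $p$.*

(a) *If $\mu$ has at most $\ell$ atoms, there are maps $R_p$ with $\mathbb E_p\,\mu\{x:R_p(H_px)\ne x\}\le\eta_0|\mu|$.*

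(b) *If $\mu,\mu'$ each have mass at most one and together have at most $\ell$ atoms, then $\mathbb E_p\operatorname{agr}(H_p\mu,H_p\mu')\le\operatorname{agr}(\mu,\mu')+2\eta_0$.*

(c) *On any fixed subspace with at most $\ell$ elements, $H_p$ is injective with probability at least $1-2\eta_0$.*

### 4.2 Amplification by the Min-Max theorem

There are absolute constants $d_0$ and $C_0\ge1$ and explicit $d_0$-regular multigraphs, on any number of vertices, such that every vector-valued function $f$ satisfies

$$\mathbb E_{u,u'}\|f(u)-f(u')\|_1\le C_0\,\mathbb E_{\text{edges }uu'}\|f(u)-f(u')\|_1. \tag{4}$$

Any family of edge expanders will do (see Dinur, 2007): apply expansion to the level sets of each coordinate of $f$.

Given a system, let $V$ be its set of ends. Each end inherits the label set of its site, and the ends at one site form a *cloud*. Put three kinds of edges on $V$:

1. the original checks, with their maps;
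2. an expander on each cloud, with identity maps;
3. an expander on all of $V$, with zero maps.

The resulting graph has degree $d=2d_0+1$. Each edge, including a loop, gives two opposite *arcs* $e$ and $\bar e$. Write $\pi_e$ for the map at the tail of $e$.

A *flow* is a family of functions $\varphi_e$, defined on the target space of $\pi_e$ and with values in $[-1,1]$, such that $\varphi_{\bar e}=-\varphi_e$. The next lemma resembles the flow characterization of non-amenability by Block and Weinberger (1992).

**Lemma 8** *Suppose the system is $(\ell,\eta_0)$-sound, and put $\theta=\eta_0/(10C_0d)$. For any lists $S_u\subseteq A_u$ of length at most $\ell$, where $u\in V$, there is a flow with*
$$\frac1d\sum_{e\text{ leaving }u}\varphi_e(\pi_ea)\ge\theta\qquad\text{for all }u\in V,\ a\in S_u. \tag{5}$$

**Proof** Assume some list is nonempty. Let $\mu_u$ be nonnegative measures on the lists whose masses average to one. Put
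$$D=\mathbb E_{e=(u\to u')}\|\pi_e\mu_u-\pi_{\bar e}\mu_{u'}\|_1 .$$
The same average over any one kind of edge is at most $dD$. Applying (4) to the third kind gives $\mathbb E_u\big||\mu_u|-1\big|\le C_0dD$.

Choose a uniform representative $u_0$ in each cloud, and give the corresponding site the measure $\mu_{u_0}/\max\{1,|\mu_{u_0}|\}$. This is an $\ell$-strategy. By (4) on the clouds and the bound on the masses, the expected distance between $\mu_u$ and the measure of its site is at most $2C_0dD$ for uniform $u$. The expected value of the strategy is therefore at least
$$1-dD/2-4C_0dD\ge1-5C_0dD.$$
Soundness gives $D\ge2\theta$.

Now average the left side of (5) with the probability weights $\mu_u(a)/|V|$. By antisymmetry the result is
$$\tfrac12\,\mathbb E_e\langle\varphi_e,\ \pi_e\mu_u-\pi_{\bar e}\mu_{u'}\rangle .$$
Its maximum over flows is $D/2\ge\theta$. The probability weights were arbitrary and the flows form a compact convex set. The Min-Max theorem gives a single flow that works for all $(u,a)$. ∎

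Fix integers $q\ge2$ and $t\ge1$. Let $A'_u$ be the set of labelings of the ball of radius $2t$ around $u$ that pass all edges inside that ball. This set has width $d^{2t+1}W$.

A *star* consists of a center $v$ and $q$ walks of length $t$ from $v$, with endpoints $u_1,\dots,u_q$. A label in $A'_{u_i}$ labels every vertex of the star. Call this restriction its *trace*. If the system is satisfiable, the restrictions of a satisfying labeling give $q$ equal traces on every star.

**Lemma 9** *Suppose the system is $(\ell,\eta_0)$-sound, and let $S'_u\subseteq A'_u$ be lists of length at most $\ell/d^{2t+1}$. One can assign an owner in $\{1,\dots,q\}$ to each pair of a star and a trace so that the following holds. For all $i$, $u$ and $a\in S'_u$, on a uniform star with $u_i=u$, the trace of $a$ has owner $i$ with probability at least $1-qe^{-\theta^2t/2}$.*

**Proof** Let $S_x$ contain every label given to $x$ by a member of some list $S'_u$. Then $|S_x|\le\ell$, so Lemma 8 supplies a flow. For a star with trace $b$, let $\Phi_j$ be the sum of $\varphi_e(\pi_eb_x)$ over the arcs $e=(x\to y)$ of the $j$th walk. Define the owner to be the first index minimizing $\Phi_j$.

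Fix $a\in S'_u$. To generate a uniform star with $u_i=u$, take a random walk of length $t$ from $u$ to a vertex $v$ and reverse it. Then take $q-1$ further random walks from $v$.

Along each walk, in the direction in which it is generated, the terms $\varphi_e(\pi_ea_x)$ lie in $[-1,1]$ and have conditional mean at least $\theta$. By the Azuma–Hoeffding inequality, their sum is positive except with probability $e^{-\theta^2t/2}$. Since $a$ passes every edge of the star, reversing a walk negates its sum. So with the stated probability, $\Phi_i<0<\Phi_j$ for all $j\ne i$. ∎

**Corollary 10** *There are an absolute constant $C_1$ and a polynomial-time transformation that multiplies size and width by at most $C_1$, preserves satisfiability, and turns $(\ell,\eta_0)$-sound systems into $(\ell/C_1,1/2)$-sound systems.*

**Proof** Take $q=2$. Use the sites $V$, the label sets $A'_u$, and one check per star, which compares the two traces. Apply Lemma 9 to the supports of a strategy. The agreement on a star is at most the mass at $u_1$ whose trace has owner 2, plus the mass at $u_2$ whose trace has owner 1. The value is therefore at most $4e^{-\theta^2t/2}$. This is below $1/2$ for a suitable absolute constant $t$. ∎

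### 4.3 Shortening the labels

**Lemma 11** *Let $\log_2W\le w\le W$ and $1\le\ell\le2^w$. A system of width $W\ge2$ can be transformed in polynomial time into one of width $O(w^{1/4}W^{3/4})$, whose size is larger by a factor $W^{O(1)}$. Satisfiability is preserved, and an $(\ell,1/2)$-sound system becomes $(\ell,\eta_0)$-sound. The implied constants are absolute.*

**Proof** Put $\tau=W/w$, $c=\lceil\tau^{1/3}\rceil$ and $r=\lceil2W/c\rceil$. Take a field $\mathbb F$ of size $2^s\in[4c,8c)$, and distinct points $\zeta_1,\dots,\zeta_c\in\mathbb F$. Take matrices $H_p$ from Lemma 7 for $2^{w+1}$ atoms and input length $\max\{3rs,\lceil W\rceil\}$. They have $O(w)$ rows. Shorter inputs are padded with zeros.

*Encoding a label.* Consider a site $u$. Add the equations $x_ix_i=x_i$ to its product equations. Repeat equations until there are exactly $rc$, and arrange them in an $r\times c$ array. Encode $x\in A_u$ by the vector polynomial $f:\mathbb F\to\mathbb F^{3r}$ of degree less than $c$ whose value at $\zeta_j$ lists the two factors and the right side of each equation in column $j$.

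Let $\Gamma:\mathbb F^{3r}\to\mathbb F^r$ replace each such triple by the product of its first two entries minus its third. Fix an end $e=(u,\pi)$ and a seed $p'$. A polynomial $f$ of degree less than $c$ encodes some $x\in A_u$ with $H_{p'}\pi x=y$ if and only if

$$\Gamma(f(\zeta_j))=0\ \text{ for all }j,\qquad\sum_jE(\zeta_j)f(\zeta_j)=\beta(y). \tag{6}$$

The second condition collects $O(W)$ affine equations. They say that copies of a variable are equal, that $x$ satisfies the affine equations of $A_u$, and that $H_{p'}\pi x=y$. The matrix polynomial $E$ has degree less than $c$ and interpolates their coefficients. It does not depend on $y$, and $\beta$ is affine in $y$. The equations $x_ix_i=x_i$ force the variables into $\mathbb F_2$.

For $z\in\mathbb F$ and $g\in\mathbb F^{3r}$, put
$$G_z(g)=\big(g,\ \Gamma(g),\ E(z)g\big).$$
Pad its three parts, and $\beta(y)$, to a common length $O(W)$. Take a second family of matrices $\Lambda$ from Lemma 7, for this length and for $2^{s(3|\mathbb F|+1)}$ atoms. These matrices have $O(sc+w)$ rows. They also act on vectors over $\mathbb F$, and we apply them to each part separately.

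If (6) holds, then $P(z)=\Lambda G_z(f(z))$ is a triple of vector polynomials satisfying

$$\deg P_1<c,\qquad\deg P_2,\deg P_3<2c,\qquad P_2(\zeta_j)=0\ \text{for all }j,\qquad\sum_jP_3(\zeta_j)=\Lambda\beta(y). \tag{7}$$

*The new system.* It has five kinds of sites.

| Site | Intended label | Conditions on a label |
|---|---|---|
| column $(u,z)$ | $g=f(z)$ | none |
| commitment $(u,p)$ | $K=(H_pf(z))_{z\in\mathbb F}$ | none |
| claim $(e,p,p')$ | $(K,y)$ with $y=H_{p'}\pi x$ | none |
| proof $(e,p,p',\Lambda)$ | $(K,y,P)$ | (7) |
| opening $(e,p,p',\Lambda,z)$ | $(K,y,P,g)$ | (7), $H_pg=K_z$, $P(z)=\Lambda G_z(g)$ |

For each old check and each $(p,p',\Lambda,z)$, create nine checks. At each of the two ends, compare

- the commitment and the claim on $K$;
- the claim and the proof on $(K,y)$;
- the proof and the opening on $(K,y,P)$;
- the opening and the column on $g$.

The ninth check compares the two claims on $y$.

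The intended labels of a satisfying labeling pass all checks. The size grows by a factor $W^{O(1)}$. The only conditions that are not affine over $\mathbb F_2$ involve the $r$ field products in $\Gamma(g)$. They require $rs^2$ auxiliary bits and product equations. Since $s=O(\log(2\tau))$, the new width is
$$O\big(cw+cs(sc+w)+rs^2\big)=O\big(w\tau^{2/3}\log^2(2\tau)\big)=O(w\tau^{3/4}).$$

*Decoding a strategy.* Suppose that an $\ell$-strategy for the new system has value greater than $1-\eta_0$. Lemma 7(a), applied to the measure at the column site $(u,z)$, gives maps $R_{u,z,p}$. A commitment $K$ at $(u,p)$ thus determines a table
$$g_K(z)=R_{u,z,p}(K_z).$$

At most one polynomial of degree less than $c$ agrees with $g_K$ on at least three quarters of $\mathbb F$. If one does and it encodes a label in $A_u$, decode $K$ to that label. Otherwise discard $K$. Let $\mu_u^p$ be the resulting image of the measure at $(u,p)$. For each $p$, these measures form an $\ell$-strategy for the old system.

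*A sufficient condition for correct decoding.* Fix $e,p,p',K,y$. Let $\mathcal S$ be the $\mathbb F$-span of $\beta(y)$ and of all parts of all the vectors $G_z(g_K(z))$. Expanding these generators in a basis of $\mathbb F$ over $\mathbb F_2$ gives $s(3|\mathbb F|+1)$ binary vectors. A binary matrix that is injective on their binary span is injective on their $\mathbb F$-span, which contains $\mathcal S$. By Lemma 7(c), $\Lambda$ is injective on $\mathcal S$ with probability at least $1-2\eta_0$.

Suppose it is. Suppose also that $P$ satisfies (7), and that

$$P(z)=\Lambda G_z(g_K(z)) \tag{8}$$

holds on a set $Z$ of at least $3|\mathbb F|/4\ge3c$ points. We claim that $K$ then decodes to a label $x$ with $H_{p'}\pi x=y$.

By interpolation, all coefficients of the $P_i$ lie in $\Lambda\mathcal S$. Hence $P_i=\Lambda\hat P_i$, where $\hat P_i$ has coefficients in $\mathcal S$ and obeys the same degree bound. Injectivity gives $\hat P(z)=G_z(g_K(z))$ on $Z$. Put $f=\hat P_1$, omitting its padding coordinates, which vanish. Then $f=g_K$ on $Z$.

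The identities $\hat P_2=\Gamma(f)$ and $\hat P_3=Ef$ hold on $Z$ and have degree less than $2c$, so they hold everywhere. Now (7) and injectivity imply (6). This proves the claim.

*The value of the decoded strategy.* Complete each measure to a probability distribution using a symbol $\bot$ that fails all checks. For each new check, fix a coupling of its two distributions that passes with probability equal to their agreement. Use the same coupling for identical checks.

Choose an old check and $(p,p',\Lambda,z)$ uniformly. The nine checks form a tree, if occurrences of a site at different ends are treated as different nodes. Draw the two claims from their coupling, and extend outward along the tree by the other couplings. Each label then has its prescribed distribution. The claims and commitments are jointly independent of $(\Lambda,z)$. Together with $\Lambda$ and the proofs, they are jointly independent of $z$.

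Some check fails with probability less than $9\eta_0$. The distribution of a column label $g$ does not depend on $p$. So at each end, $R_{u,z,p}(H_pg)\ne g$ with probability at most $\eta_0$. Hence, with probability greater than $1-11\eta_0$, all checks pass and (8) holds at both ends.

Let $\mathcal E$ be the event that the five checks not involving $z$ pass and that, at each end, (8) holds on at least three quarters of $\mathbb F$. The event $\mathcal E$ is determined before $z$ is drawn. When it fails, the event of the previous paragraph fails with conditional probability at least $1/4$. Thus $\Pr[\mathcal E]>1-44\eta_0$.

Injectivity fails at one of the two ends with probability at most $4\eta_0$. So with probability greater than $1-48\eta_0$, the commitments decode to labels $x,x'$ with $H_{p'}\pi x=H_{p'}\pi'x'$. It follows that
$$\mathbb E\operatorname{agr}(H_{p'}\pi\mu_u^p,\ H_{p'}\pi'\mu_{u'}^p)>1-48\eta_0 .$$

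The measures $\mu_u^p$ do not depend on $p'$. By Lemma 7(b), the decoded strategies have average value greater than $1-50\eta_0=3/4$. This contradicts $(\ell,1/2)$-soundness. ∎

### 4.4 Iterating the two steps

**Proof of Theorem 6** Put $w=\lceil(C+2)\log_2n\rceil$. Write the formula with AND and NOT gates. Its accepting computations form a set of width $nw$. Start with one site carrying this label set and one check with zero maps. This system is satisfiable if the formula is. Otherwise its label set is empty, and it is $(2^w,1/2)$-sound.

In each round, apply Lemma 11 and then Corollary 10. After $i$ rounds the width is at most $w\tau_i$, where $\tau_0=n$ and $\tau_{i+1}=C_2\tau_i^{3/4}$ for an absolute constant $C_2\ge1$. Therefore
$$1\le\tau_i\le C_2^4\,n^{(3/4)^i}.$$
In particular, the width hypothesis of Lemma 11 holds throughout. After $I=O(\log\log n)$ rounds the width is $O(w)$.

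The logarithm of the final size is at most an absolute constant times
$$\sum_{i<I}\ln(w\tau_i)\le I\ln(C_2^4w)+4\ln n\le5\ln n .$$
So the size is polynomial in $n$, **with an exponent independent of $C$**. The permitted list length has dropped from $2^w$ by a factor $C_1^I\le n$.

Finally, form the graph of Section 4.2 once more, and choose $t$ with $qe^{-\theta^2t/2}\le\varepsilon$. Use the label sets $A'_u$. They have width $O(\log n)$, so they can be listed in polynomial time.

By König's edge coloring theorem, the arcs leaving each vertex can be numbered $1,\dots,d$ so that following any fixed number permutes $V$. A pattern is a $q$-tuple of words in $\{1,\dots,d\}^t$. Let $\sigma_{\omega,i}(v)$ be the vertex reached from $v$ along the $i$th word, and let $\pi_{\omega,v,i}$ be the trace on the resulting star. For fixed $i$ and $u$, patterns correspond bijectively to stars with $u_i=u$. Completeness was noted before Lemma 9, and that lemma gives soundness. ∎

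### 4.5 From labels to margins

In the remaining proofs we allow losses of $O(\varepsilon)$ with absolute implied constants. They are removed by starting from a smaller $\varepsilon$.

**Proof of Theorem 2** Choose $q\ge2$ so that $(1+\gamma)q/2$ is an integer, and apply Theorem 6. Let $\Xi$ be the set of vectors in $\{\pm1\}^q$ with average $\gamma$.

The columns are the triples $(i,u,a)$ with $1\le i\le q$, $u\in V$ and $a\in A_u$. A *cell* is a pair $(v,b)$ of a vertex and a possible reported value. Under the pattern $\omega$, the column $(i,u,a)$ *reads* the cell $(v,\pi_{\omega,v,i}(a))$, where $v=\sigma_{\omega,i}^{-1}(u)$.

A row is specified by a pattern and a vector $\xi_x\in\Xi$ for each cell $x$. A column $(i,u,a)$ that reads $x$ has entry $\xi_x(i)$. Under $\mathcal D$, the pattern and the vectors are uniform and independent. Every column then has mean $\gamma$.

If the formula is satisfiable, take the $q|V|$ columns $(i,u,a_u)$. Under any pattern they split into groups of $q$, each reading all coordinates of one cell. Their average is $\gamma$ for every choice of the vectors $\xi_x$.

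Now suppose the formula is unsatisfiable, and fix a vote of size at most $T$. Its support defines lists, and Theorem 6 assigns owners to the cells. Given $\omega$, write

$$X-\gamma=\sum_xf_x(\xi_x). \tag{9}$$

The sum is over the at most $T$ cells that the vote reads. The mean-zero function $f_x$ is the weighted sum of the terms $\xi_x(i)-\gamma$ over the columns reading $x$.

Let $Z_x$ be the owner's coordinate of $\xi_x$. Given $Z_x$, every other coordinate has mean $\gamma-(Z_x-\gamma)/(q-1)$. Therefore

$$\mathbb E[f_x(\xi_x)\mid Z_x]=\kappa_x(Z_x-\gamma). \tag{10}$$

Here $\kappa_x$ is the weight of the columns reading the owner's coordinate, minus $1/(q-1)$ times the weight of the other columns reading $x$. Each column in the vote reads an owner's coordinate with probability at least $1-\varepsilon$. Hence

$$\kappa:=\mathbb E_\omega\sum_x\kappa_x\ge1-2\varepsilon. \tag{11}$$

Given $\omega$, the $Z_x$ are independent signs of mean $\gamma$. Add further independent signs of mean $\gamma$ until there are $T$, and let $B$ be their average. Then $B$ has the distribution of $B_T$ and is independent of $\omega$. By symmetry, $\mathbb E[Z_x\mid B,\omega]=B$. Equations (9)–(11) give
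$$\mathbb E[X\mid B]=\gamma+\kappa(B-\gamma).$$

Jensen's inequality yields $\mathbb EL(X)\ge\mathbb EL(\gamma+\kappa(B_T-\gamma))$. The right side is convex in $\kappa$ and smallest at $\kappa=0$. It is therefore non-decreasing for $\kappa\ge0$, and (11) completes the proof. ∎

### 4.6 Random samples

**Proof of Theorem 3** Draw $N-q$ rows from $\mathcal D$. Add $q$ rows in which all cells carry the same vector, running through the cyclic shifts of one member of $\Xi$. Every column averages to $\gamma$ on these $q$ rows, so $\rho^*\le\gamma$. With the plain vote from Section 4.5, this proves part 1.

For part 2 we use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For $m$ independent draws and a family of events with growth function $\Pi$, it states that
$$\Pr\big[\exists A:\ P(A)-\hat P(A)>\lambda\sqrt{P(A)}\,\big]\le4\,\Pi(2m)\,e^{-m\lambda^2/4},$$
where $\hat P$ is the empirical distribution. Apply it to the events $\{X\le\theta\}$, for all thresholds and all votes of size at most $T$. Here $\Pi(2m)\le M^T(2m+1)^{T+1}$, and $\ln M=O(\ln N)$.

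We obtain $x_0=\Theta(T\ln N/N)$ such that the following holds with probability at least $2/3$: each of these events with $P(A)\ge x_0$ contains at least a fraction $(1-\varepsilon)P(A)$ of the $N$ rows. Assume that this happens.

Fix a vote. Let $Y=X-\gamma$ under $\mathcal D$, let $Q$ be its quantile function, and put
$$\psi(x)=-\int_0^xQ .$$
The function $\psi$ is concave, vanishes at $0$ and $1$, and has maximum $\mathbb E|Y|/2$. Thus $\psi(\delta)\ge\delta\,\mathbb E|Y|/2$ for $\delta\le1/2$. Theorem 2 and (2) also give $\psi(\delta)\ge(1-\varepsilon)\delta D_T(\delta)$.

We next bound the part of the tail that the sample may miss. There are only constantly many patterns. So Lemma 12(a) of Appendix B, applied to (9), gives
$$\mathbb Ee^{-\lambda Y}\le\exp\big(C_3\lambda^2(\mathbb E|Y|)^2\big),$$
with $C_3$ independent of $n$ and of the vote. By Jensen's inequality, $e^{\lambda\psi(x)/x}\le\mathbb Ee^{-\lambda Y}/x$. Optimizing over $\lambda>0$ gives
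$$\psi(x_0)\le2x_0\sqrt{C_3\ln(1/x_0)}\ \mathbb E|Y|\le\varepsilon\,\psi(\delta),$$
because $\delta\ge T\ln^2N/N$ and $N$ is large.

For $0<y\le\delta$, the empirical $y$-quantile of $Y$ is at most $Q(x_0+y/(1-\varepsilon))$. Put $\delta'=x_0+\delta/(1-\varepsilon)$, so that $\delta'\le(1+2\varepsilon)\delta$. Integration shows that the soft margin on the sample is at most
$$\gamma-\frac{1-\varepsilon}{\delta}\big(\psi(\delta')-\psi(x_0)\big).$$
Concavity gives $\psi(\delta')\ge\frac{1-\delta'}{1-\delta}\psi(\delta)\ge(1-2\varepsilon)\psi(\delta)$. So the soft margin is at most $\gamma-(1-O(\varepsilon))D_T(\delta)$. ∎

### 4.7 A deterministic sample

The idea is to divide the cells into buckets, offer $R$ candidate settings for each bucket, and include every combination of candidates as a row.

**Proof of Theorem 4** Choose a constant $R\ge3$ such that the expected maximum of $R$ independent standard normal variables exceeds $(1-\varepsilon)\sqrt{2\ln R}$. Let $r\ge2$ be given by Lemma 12(b). We use two sample spaces:

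- a pairwise independent family of maps from the cells to $J$ buckets, where $J\le n$ is a power of two;
- an $r$-wise independent family of uniform vectors $\xi_{x,1},\dots,\xi_{x,R}\in\Xi$, over all cells $x$.

Both are obtained in the usual way from polynomials of bounded degree over finite fields. For the second, take a product over the prime factors of $|\Xi|$, counted with multiplicity.

A row is specified by a pattern, a point of each sample space, and an index in $\{1,\dots,R\}$ for each bucket. Each cell uses the vector with the index of its bucket. The first three choices have at most $n^{C_4}$ possibilities, with $C_4$ independent of $J$. Let $J$ be the least power of two exceeding $(C_4/\varepsilon)\ln n$. Then $N$ is polynomial in $n$, and

$$\ln N\le(1+\varepsilon)J\ln R. \tag{12}$$

Every column averages to $\gamma$, so part 1 follows as before.

For part 2, fix a vote of size at most $T$ and a pattern. Put $t=\lceil(1+\varepsilon)T/J\rceil$. By Chebyshev's inequality, some bucket receives more than $t$ of the cells in (9) with probability at most $J^2/(\varepsilon^2T)<1$. Fix a bucket map for which none does. The smallest margin over the choices of indices is

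$$\gamma+\sum_{\text{buckets }\mathcal B}\ \min_{j\le R}\ \sum_{x\in\mathcal B}f_x(\xi_{x,j}). \tag{13}$$

Suppose first that the vectors are fully independent. For a bucket $\mathcal B$ and an index $j$, extend the owners' coordinates to $t$ independent signs of mean $\gamma$, and call their average $B^{(j)}$. By (10), the inner sum in (13) has conditional mean $(B^{(j)}-\gamma)\sum_{x\in\mathcal B}\kappa_x$ given these averages.

Choose $j$ to minimize $B^{(j)}$. This shows that the expected minimum for the bucket is at most $-g_t\sum_{x\in\mathcal B}\kappa_x$, where
$$g_t=\gamma-\mathbb E\min_jB^{(j)}\ge(1-2\varepsilon)\sqrt{2(1-\gamma^2)\ln R/t}.$$
The last inequality follows from the central limit theorem, since $R$ is fixed and $t\to\infty$.

By Lemma 12(b), passing to $r$-wise independence costs a factor $1-\varepsilon$. Sum over the buckets and average over the patterns. Some row then has margin at most

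$$\gamma-(1-\varepsilon)\kappa g_t. \tag{14}$$

By (11), (12) and the choice of $t$, this is at most $\gamma-(1-O(\varepsilon))\sqrt{2(1-\gamma^2)\ln N/T}$. ∎

## 5. Further Consequences

### 5.1 The relative entropy rate

Rätsch and Warmuth (2005, Section 4.2) show that each hypothesis of edge $\gamma$ reduces the exponential loss of AdaBoost$_\rho$ by a factor $e^{-\Delta_2(\rho,\gamma)}$. Here $\Delta_2$ is the relative entropy between signs with means $\rho$ and $\gamma$.

Fix $\rho\in(-1,\gamma)$ and take $\varepsilon$ small enough that $\rho'=\gamma-(\gamma-\rho)/(1-\varepsilon)$ exceeds $-1$. In the unsatisfiable case, Theorem 2 gives
$$\inf_{\lambda\ge0}\mathbb E\,e^{-\lambda(X-\rho)}\ \ge\ \inf_{\lambda\ge0}\mathbb E\,e^{-\lambda(B_T-\rho')}=e^{-T\Delta_2(\rho',\gamma)}.$$
In the satisfiable case, a vote of size at most $n^{a_0}$ makes the left side zero. So, for distributions given by a sampler, it is NP-hard to distinguish zero loss from essentially the loss that AdaBoost$_\rho$ guarantees.

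### 5.2 Signed weights and vanishing margins

For $\gamma>0$, Theorem 4 also holds for real weights with $\|\alpha\|_1=1$, and hence for hypothesis sets closed under negation. Put $s=\sum_m\alpha_m$. The constant term in (9) becomes $s\gamma$, and (11) becomes $\kappa\ge s-2\varepsilon$. The bound (14) becomes $s\gamma-(1-\varepsilon)(s-2\varepsilon)g_t$. Since $g_t\to0$, this is largest at $s=1$.

The maximum margin may also tend to zero. Take $\gamma=0$ and $q=2$. For each $v\in V$, make a copy of the sample of Section 4.7 in which all cells $(v,b)$ carry $(+1,+1)$. In the union of these copies, every column has mean $1/|V|$. In the satisfiable case, the plain vote has this margin on every row.

Averaging the argument of Section 4.7 over $v$ replaces $\gamma$ in (14) by $1/|V|$ and multiplies $\kappa$ by $1-1/|V|$. The additional rows are absorbed in $C_4$. The first round in Section 4.4 ensures $|V|\ge n^{1/3}$, so sizes of order $|V|^2\ln N$ lie in the permitted range when $C>2a_0$. Thus the leading constant in (1) is also optimal when $\nu=\rho^*$ tends to zero.

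### 5.3 Sparse convex approximation

If the origin lies in the convex hull of some unit vectors, Maurey's sampling argument (Pisier, 1981) gives an average of $T$ of them with Euclidean norm at most $1/\sqrt T$.

Take the sample of Section 4.7 with $\gamma=0$, and scale its columns to unit length. Its cells are pairwise independent, so the mean squared margin of a vote is the same as under $\mathcal D$. Apply Theorem 2 with $L(x)=x^2$. It is then NP-hard to find a convex combination of $T$ vectors with norm below $(1-\varepsilon)/\sqrt T$, even when the origin is the average of at most $T^\varepsilon$ of them.

## 6. Conclusion

Independent sampling from a maximum margin vote makes no use of the existence of a much smaller optimal vote. We have shown that, in the worst case, efficient algorithms cannot make substantial use of it either. This applies to the minimum margin, including the leading constant of Rätsch and Warmuth's bound, and it extends to soft margins and convex losses.

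The results have two limitations. The soft margin theorem uses a randomized reduction. Also, the precision $\nu$ in our explicit samples is inverse polynomial. For constant $\nu$, exhaustive search over votes of size $O(\ln N)$ takes quasi-polynomial time, so NP-hardness should not be expected in that case.

## Appendix A. Linear Hashing of Lists

**Proof of Lemma 7** We use Theorem 3.3 of Guruswami et al. (2009). Let $E$ be an irreducible polynomial of degree $m$ over a finite field $\mathbb K$. For a polynomial $f$ of degree less than $m$ and a point $p\in\mathbb K$, put
$$H_pf=\big((f^{b^j}\bmod E)(p)\big)_{0\le j<k}.$$
Their theorem states that every set $S$ of at most $b^k$ such polynomials satisfies
$$\sum_{p\in\mathbb K}|H_p(S)|\ge\big(|\mathbb K|-(m-1)(b-1)k\big)\,|S|.$$

Let $b$ be the least power of two exceeding $m\lceil\log_2\ell\rceil/\eta_0$. Take $|\mathbb K|=b^2$ and $k=\lceil\log_b\ell\rceil$, and regard binary vectors as lists of coefficients. The maps $H_p$ are linear over $\mathbb F_2$, as observed by Cheraghchi (2010). The polynomial $E$ can be found in deterministic polynomial time (Shoup, 1990). The output has $O(\log\ell+\log m)$ bits, and

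$$\mathbb E_p|H_p(S)|\ge(1-\eta_0)|S|\qquad\text{whenever }|S|\le\ell. \tag{15}$$

For (a), order the atoms by decreasing mass, and let $R_p$ return the first atom with the given hash value, or zero if there is none. By (15), the expected number of wrongly decoded atoms among the first $j$ is at most $\eta_0j$. Summation by parts gives the claim.

For (b), apply (a) to $\mu+\mu'$. Removing the wrongly decoded atoms removes expected mass at most $2\eta_0$, and $H_p$ is injective on the remaining atoms.

For (c), a linear map that is not injective on a subspace at least halves its size. Now use (15). ∎

## Appendix B. Limited Independence

**Lemma 12** *Fix a finite set $\Xi$. Let $(f_x)$ be any finite family of real functions on $\Xi$, each of mean zero.*

(a) *Let the $\xi_x$ be independent and uniform, and let $Y=\sum_xf_x(\xi_x)$ have variance $v$. Then $\mathbb Ee^{\lambda Y}\le e^{|\Xi|\lambda^2v/2}$ and $\mathbb E|Y|\ge c\sqrt v$, where $c>0$ depends only on $|\Xi|$.*

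(b) *For every $R\ge2$ and $\varepsilon>0$ there is an $r$, independent of the family $(f_x)$, with the following property. If the uniform variables $\xi_{x,j}$ are $r$-wise independent, then $\mathbb E\min_{j\le R}\sum_xf_x(\xi_{x,j})$ is at most $1-\varepsilon$ times its value under full independence.*

**Proof** We have $\max f_x^2\le|\Xi|\operatorname{Var}f_x$, so Hoeffding's lemma gives the first bound in (a). That bound implies $\mathbb EY^4=O(v^2)$. The second bound follows from Hölder's inequality in the form $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$.

For (b), the case $v=0$ is trivial, so normalize to $v=1$. Under full independence the expected minimum is at most $-\mathbb E|Y_1-Y_2|/2\le-c/2$, where $Y_1,Y_2$ are independent copies of $Y$. It suffices to show that the two expectations differ by at most $\varepsilon c/2$ for large $r$.

Suppose there are counterexamples with $r\to\infty$. By (a), the fully independent vectors of $R$ sums are uniformly sub-Gaussian. Along a subsequence they converge, in distribution and in all moments, to a sub-Gaussian limit. That limit is determined by its moments.

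The corresponding $r$-wise independent vectors have the same mixed moments up to order $r$. They therefore converge in distribution to the same limit. Since second moments are bounded, both expected minima converge to the expected minimum of the limit. This is a contradiction. ∎
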